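# Obtuse Angles Are Harder to Preserve than Acute Angles under Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many learning algorithms need only the sign of a dot product, that is, whether an angle is acute or obtuse. It was once suggested that random projection preserves acute angles but fails on obtuse ones. Kabán (2015) showed that it treats the two kinds symmetrically. We ask whether the symmetry survives when arbitrary nonlinear maps are allowed. Can either kind of angle be protected better by accepting more errors on the other?

The answer is yes for acute angles and no for obtuse angles. In high dimension, every random map into $\mathbb R^k$ loses the obtuseness of some pair at angle at least $\pi-\theta$ with probability at least $(\sin\theta)^{k+o(k)}$. Gaussian random projection attains this exponent, and the lower bound makes no assumption about acute angles. For acute angles the error exponent can be made more than four times larger, while the obtuse error still tends to zero. As an application we determine, to exponential order, the worst-case fraction of obtuse pairs that a data-dependent embedding must give up.

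**Keywords:** Random projection; Angle preservation; Nonlinear embeddings; Borsuk–Ulam theorem

## 1. INTRODUCTION

Random projection (RP) reduces dimension by multiplying the data by a random matrix. In classification and similarity search, its cost is governed by the probability that a dot product changes sign. Durrant and Kabán [8] computed this probability for Gaussian matrices with $k$ rows, and bounded it by $\exp(-k\cos^2\theta/2)$ for vectors at angle $\theta$.

Shi et al. [19] suggested that RP preserves acute angles but not obtuse ones. Kabán [14] refuted this with bounds that depend on the angle only through $\cos^2\theta$. The underlying symmetry is exact: replacing $y$ by $-y$ exchanges the two kinds of angle, and a linear map commutes with this replacement.

A nonlinear map need not commute with it. Moreover, the two errors often have different costs. In retrieval one must not miss a similar pair, whereas under cannot-link constraints one must not merge a dissimilar pair. It is therefore natural to ask how small each error can be made when it is given priority.

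We obtain two contrasting results.

- **Obtuse angles cannot be favoured.** The best exponent of the obtuse error over all random maps is exactly $\log(1/\sin\theta)$, which Gaussian RP attains. This remains true if acute angles are ignored altogether.
- **Acute angles can be favoured.** Their best exponent is at least $2\cot^2\theta$, which exceeds $4\log(1/\sin\theta)$. As $\theta\to0$ it is at least of order $\theta^{-2}\log(1/\theta)$, which no post-processing of a $k$-dimensional Gaussian RP can reach.

The first is our main result. It follows from an explicit Gaussian inequality that holds in every dimension and for every measurable map.

### 1.1 Background and motivation

Throughout, $0<\theta<\pi/2$ and $\rho=\cos\theta$. Logarithms are natural unless a base is shown. Random maps are jointly measurable in the input and the random seed.

**Definition (errors and exponents).** For a random map $f:S^{d-1}\to\mathbb R^k$, the acute and obtuse errors are

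$$\alpha(f)=\sup_{x^Ty\ge\rho}\Pr\{f(x)^Tf(y)\le0\},\qquad \beta(f)=\sup_{x^Ty\le-\rho}\Pr\{f(x)^Tf(y)\ge0\}.$$

A zero dot product counts as an error in both cases. A *scheme* specifies a random map for every $k$ and $d$, and $\alpha_k,\beta_k$ denote the suprema of its errors over $d$. Taking suprema over schemes, we set

$$E_{\rm ac}(\theta)=\sup_{\beta_k\to0}\ \liminf_{k\to\infty}\frac1k\log\frac1{\alpha_k},\qquad E_{\rm ob}(\theta)=\sup_{\alpha_k\to0}\ \liminf_{k\to\infty}\frac1k\log\frac1{\beta_k}.$$

We recall the standard estimate for Gaussian RP. If $U,V$ are standard normal variables with correlation $c$, then $UV$ is distributed as $\frac12((1+c)Z_1^2-(1-c)Z_2^2)$, with $Z_1,Z_2$ independent standard normal. Hence

$$\mathrm E\,e^{-\lambda UV}=\big((1+\lambda c)^2-\lambda^2\big)^{-1/2}\qquad\text{for }\lambda\ge0,\ \lambda(1-c)<1. \tag{1}$$

This decreases in $c$ on $[\rho,1]$. Let $R$ be a $k\times d$ standard Gaussian matrix. Markov's inequality with $\lambda=\rho/(1-\rho^2)$ gives

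$$\alpha(R)=\beta(R)\le\sin^k\theta. \tag{2}$$

The existing lower bounds that we know of do not show whether (2) can be improved for one kind of angle. The sharp Johnson–Lindenstrauss bound of [7] concerns linear maps. The bounds of [3, 17] allow nonlinear maps, but they require numerical approximation of distances or dot products, and they hold up to constant factors in $k$.

Closer to our question are the Borsuk–Ulam bounds on sign-rank [9, 12] and the bounds on approximate sign-rank [4]. These let the two vectors be mapped differently, so they must constrain both signs. Finally, Borell's inequality [5] shows that the least obtuse error for $k=1$ is $\theta/\pi$. The vector-valued extension proposed in [13] concerns the mean of the dot product, which gives no lower bound on the probability of a sign change.

## 2. A LOWER BOUND ON THE LOSS OF OBTUSE ANGLES

**Theorem 2.1 (Obtuse angles under arbitrary maps).** *Let $d,k\ge1$ and $0<r<1$. Let $X,Y$ be jointly Gaussian standard vectors in $\mathbb R^d$ with $\mathrm E[XY^T]=-rI$. Put $D=\frac k2\log\frac1{1-r^2}$. Then every measurable $f:\mathbb R^d\to\mathbb R^k$ satisfies*

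$$\Pr\{f(X)^Tf(Y)\ge0\}\ \ge\ \Lambda_k(r):=\exp\Big(-\big(\sqrt D+\sqrt{6\log(k+2)}\big)^2\Big). \tag{3}$$

The proof starts from the fact that two independent random vectors with a common centrepoint have a non-negative dot product fairly often. We use a topological argument to reduce to a situation where $X$ and $Y$ are dependent in only $k$ directions and the relevant centrepoints coincide. Removing the remaining dependence then costs relative entropy at most $D$.

Adding unused coordinates, we may assume $d>k$. Rescaling the argument of $f$, we may also assume

$$X=W+N,\qquad Y=-W+N', \tag{4}$$

where $N,N'\sim\mathcal N(0,I)$ and $W\sim\mathcal N(0,\frac r{1-r}I)$ are independent. Let

$$F=\{(x,y):f(x)^Tf(y)\ge0\},$$

and write $P_\mu$ for the law of the pair (4) when $W$ is instead given law $\mu$.

Fix a closed ball $K$ centred at the origin. Let $\gamma$ be the law of $W$ conditioned on $K$, and let $\gamma_C$ be its law conditioned on a convex body $C\subseteq K$. The space $\mathcal P$ of probability measures on $K$ is weakly compact. A *pancake* is a weak limit of measures $\gamma_C$ whose covariance matrix has rank at most $k$. Pancakes form a closed subset of $\mathcal P$.

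The first lemma is a form of Gromov's localisation method [11], with the modification for odd maps used by Akopyan and Karasev [2]. We prove the version that we need.

**Lemma 2.2.** *Let $\Phi:\mathcal P\to\mathbb R^k$ be continuous and change sign when the measure is reflected in the origin. Let $b:K\to\mathbb R$ be continuous and even. Then some pancake $\mu$ satisfies $\Phi(\mu)=0$ and $\int b\,d\mu\le\int b\,d\gamma$.*

*Proof.* We use the following result [16, Theorem 2.1]. Let a finite group act smoothly and freely on a compact connected $n$-manifold $M$ without boundary, and by linear isometries on $\mathbb R^n$. Suppose that some smooth equivariant map $M\to\mathbb R^n$ has $0$ as a regular value and vanishes on exactly one orbit. Then every continuous equivariant map $M\to\mathbb R^n$ has a zero.

Let $L_0,L_1,\dots$ run periodically through all coordinate subspaces of dimension $k+1$. Consider the binary tree of words $v$ over $\{+,-\}$ of length $|v|\le\ell$. Let $M$ consist of all assignments of unit vectors $n_v\in L_{|v|}$ such that $n_{v-}=-n_{v+}$. Thus $M$ is a product of $2^\ell$ spheres $S^k$.

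Put $C_\emptyset=\{w\in K:n_\emptyset^Tw\ge0\}$. Recursively, cut $C_v$ by a hyperplane into two parts $C_{v+},C_{v-}$ of equal $\gamma$-measure, with inner normals $n_{v+},n_{v-}$. The bisecting hyperplane is unique, so these convex bodies depend continuously on the assignment. Define

$$\Psi(n)=\big(\Phi(\gamma_{C_v})\big)_{|v|=\ell}\in\mathbb R^{k2^\ell}.$$

Let $G$ be the product of $\{\pm1\}$ with the automorphism group of the rooted tree. It has order $2^{2^\ell}$. On both $M$ and $\mathbb R^{k2^\ell}$, the first factor acts by a global sign and the second by permuting indices. The map $\Psi$ is equivariant. The action on $M$ is free, because a sign change reverses $n_\emptyset$, and a nontrivial automorphism exchanges some pair of siblings.

Let $\pi_j:L_j\to\mathbb R^k$ delete one coordinate, and consider the equivariant map

$$\Psi_0(n)_v=\sum_{u\text{ a prefix of }v}\pi_{|u|}n_u,\qquad |v|=\ell.$$

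This is a Haar expansion with coefficients $\pi_0n_\emptyset$ and $\pi_{|u|+1}n_{u+}$. It vanishes exactly when all these coefficients vanish. That leaves two points on each sphere, at both of which the projection is regular. So there are $|G|$ zeros, all regular, and they form one orbit. Therefore $\Psi$ has a zero.

At this zero the leaves partition a half of $K$. Since $b$ is even, some leaf $C^\ell$ satisfies

$$\Phi(\gamma_{C^\ell})=0,\qquad \int b\,d\gamma_{C^\ell}\le\int b\,d\gamma.$$

Along a subsequence, $C^\ell\to C$ in the Hausdorff metric, and $\gamma_{C^\ell}$ converges weakly to a measure $\mu$ supported on $C$. It remains to show that $\dim C\le k$.

Suppose otherwise. Then the projection of $C$ onto some coordinate subspace $L$ of dimension $k+1$ has nonempty interior. So there is $\delta>0$ such that, for large $\ell$ in the subsequence, $C^\ell$ and all its ancestors have width at least $\delta$ in every direction of $L$.

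Consider a cut of an ancestor with normal in $L$. The density of $\gamma$ is bounded above and below on $K$, so the discarded part has at least a fixed fraction $c>0$ of the ancestor's volume. If it takes up a fraction $\epsilon$ of the width, then the retained part contains a copy of the ancestor shrunk by the factor $1-\epsilon$. Hence

$$c\le1-(1-\epsilon)^d\le d\epsilon.$$

The ancestor is therefore at Hausdorff distance at least $c\delta/d$ from every later body in the chain. As $\ell\to\infty$, this produces arbitrarily many compact subsets of $K$ at mutual distance at least $c\delta/d$. This contradicts compactness in the Hausdorff metric. $\square$

**Lemma 2.3.** *There are a pancake $\mu$, with mean $m$ and covariance $\Sigma$, and a symmetric matrix $A$ with*

$$0\preceq A\preceq I,\qquad \operatorname{rank}A\le k,\qquad A\Sigma=\Sigma, \tag{5}$$

*such that $P_\mu(F)\le P_\gamma(F)$, and such that the product measure*

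$$Q=\mathcal N(m,I+rA)\otimes\mathcal N(-m,I+rA)$$

*satisfies $Q(F)\ge(k+2)^{-2}$.*

*Proof.* For $m\in K$ and $0\preceq A\preceq I$, let $\nu_{m,A}$ be the image of $\mathcal N(m,I+rA)$ under $f$. Call a point *deep* for $\nu_{m,A}$ if every closed halfspace containing it has measure at least $1/(k+2)$. Deep points form a convex set, because a halfspace containing a convex combination contains one of the combined points.

By Rado's centrepoint theorem [18], every probability measure on $\mathbb R^k$ has a point with this property for the larger constant $1/(k+1)$. Since $\nu_{m,A}$ is continuous in total variation, such a point stays deep on a neighbourhood of $(m,A)$. A partition of unity now gives a continuous function $p(m,A)$ that is always deep for $\nu_{m,A}$.

For $\eta>0$ and $\mu\in\mathcal P$ with mean $m$ and covariance $\Sigma$, set

$$A_\eta=\Sigma(\Sigma+\eta I)^{-1},\qquad \Phi(\mu)=p(m,A_\eta)-p(-m,A_\eta).$$

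Then $\Phi$ is continuous and changes sign under reflection. The function

$$b(w)=\Pr\{(w+N,-w+N')\in F\}$$

is continuous, and it is even because $F$ is symmetric in its two arguments. Also $\int b\,d\mu=P_\mu(F)$. So Lemma 2.2 gives a pancake with $\Phi(\mu)=0$ and $P_\mu(F)\le P_\gamma(F)$.

For this pancake, $\operatorname{rank}A_\eta\le k$ and $\|(I-A_\eta)\Sigma\|\le\eta$. Let $\eta\to0$ along a subsequence on which the pancakes and the matrices converge. The limits satisfy (5), the inequality $P_\mu(F)\le P_\gamma(F)$, and

$$p(m,A)=p(-m,A)=:p.$$

Now draw $(X,Y)$ from $Q$. With probability at least $1/(k+2)$ we have $f(X)^Tp\ge p^Tp\ge0$. Given $X$, with probability at least $1/(k+2)$ we have $f(X)^Tf(Y)\ge f(X)^Tp$. Together these events imply $(X,Y)\in F$. $\square$

To compare $Q$ with $P_\mu$ we need concentration for functions with bounded Hessian. Such inequalities are known with unspecified constants [1], but here the exact constant matters.

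**Lemma 2.4.** *Let $\xi$ be a standard Gaussian vector and $0<s<1$. Let $u$ be a smooth function whose Hessian everywhere has rank at most $j$ and operator norm at most $s$. With $g=\mathrm E\nabla u(\xi)$,*

$$\log\mathrm E\,e^{u(\xi)-\mathrm Eu(\xi)}\le\frac{\|g\|^2}{2(1-s)}+\frac j2\big(-s-\log(1-s)\big).$$

*Proof.* Let $(\xi_t)_{0\le t\le1}$ be Brownian motion. Let $U_t,V_t,H_t$ be the conditional expectations of $u(\xi_1),\nabla u(\xi_1),\nabla^2u(\xi_1)$ given $\xi_t$. Then $dU_t=V_t^Td\xi_t$ and $dV_t=H_t\,d\xi_t$. By convexity of norms, $\|H_t\|\le s$ and $\|H_t\|_F^2\le js^2$. Put

$$a(t)=\frac{1-t}{1-s(1-t)},\qquad Z_t=U_t+\frac{a(t)}2\|V_t\|^2+\frac{js^2}2\int_t^1a(t')\,dt'.$$

Note that $a'=-(1+sa)^2$. By Itô's formula, the drift of $e^{Z_t}$ equals $e^{Z_t}$ times

$$\tfrac12\|(I+aH_t)V_t\|^2+\tfrac12a'\|V_t\|^2+\tfrac12a\big(\|H_t\|_F^2-js^2\big)\le0.$$

So $e^{Z_t}$ is a positive local supermartingale, and $\mathrm Ee^{Z_1}\le e^{Z_0}$. The claim follows from $Z_1=u(\xi_1)$, $a(0)=1/(1-s)$ and $s^2\int_0^1a=-s-\log(1-s)$. $\square$

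*Proof of Theorem 2.1.* Take $\mu,m,\Sigma,A,Q$ from Lemma 2.3 and put $B=I+rA$. Change coordinates to

$$S=\frac{X+Y}{\sqrt2}=B^{1/2}\xi_1,\qquad T=\frac{X-Y-2m}{\sqrt2}=B^{1/2}\xi_2.$$

Under $Q$, the vector $\xi=(\xi_1,\xi_2)$ is standard Gaussian. Under $P_\mu$, the vectors $S$ and $T$ are independent, $S$ is standard Gaussian, and $T$ is $\sqrt2(W-m)$ plus independent standard Gaussian noise. Hence

$$h:=\log\frac{dQ}{dP_\mu}=h_1(\xi_1)+h_2(\xi_2),\qquad h_1(\xi_1)=\frac r2\xi_1^TA\xi_1-\frac12\log\det B.$$

All expectations below are under $Q$.

*Step 1: the Hessian.* Let $\Gamma(t)$ be the covariance of $W$ given $T=t$ when $W\sim\mu$. The negative log-density of $T$ under $P_\mu$ has Hessian $I-2\Gamma(t)$. The conditional law of $W$ is proportional to

$$\exp\big(\sqrt2\,t^T(w-m)-\|w-m\|^2\big)\,d\mu(w).$$

If $\mu$ is replaced by some $\gamma_C$, this is a Gaussian of precision $2+\frac{1-r}r=\frac{1+r}r$ conditioned on a convex set. By the Brascamp–Lieb inequality [6], such conditioning does not increase the covariance. Passing to the weak limit gives $\Gamma\preceq\frac r{1+r}I$.

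The range of $\Gamma$ lies in that of $\Sigma$, where $A$ acts as the identity. Thus $0\preceq(1+r)\Gamma\preceq rA$, and

$$\nabla^2h_2=B^{1/2}(I-2\Gamma)B^{1/2}-I=rA-2(1+r)\Gamma.$$

This matrix lies between $-rA$ and $rA$ and vanishes on $\ker A$. So both $\nabla^2h_1$ and $\nabla^2h_2$ have norm at most $r$ and rank at most $k$.

*Step 2: the mean.* If $a_i$ are the eigenvalues of $A$, then

$$\mathrm Eh_1=\frac12\sum_i\big(ra_i-\log(1+ra_i)\big)\le\frac k2\big(r-\log(1+r)\big).$$

Let $g_2=\mathrm E\nabla h_2$. Under $P_\mu$, the vector $\xi_2$ has mean zero and has density $e^{-h_2}$ with respect to the standard Gaussian measure. Jensen's inequality therefore gives $\mathrm Ee^{-h_2+g_2^T\xi_2}\ge1$.

The exponent here has mean $-\mathrm Eh_2$ and mean gradient zero. Applying Lemma 2.4 to it yields $\mathrm Eh_2\le\frac k2(-r-\log(1-r))$. Adding the two bounds, we get

$$\mathrm Eh\le D. \tag{6}$$

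*Step 3: the fluctuations.* Let $g=\mathrm E\nabla h$. The relative entropy of $\mathcal N(z,I)$ with respect to the law of $\xi$ under $P_\mu$ is non-negative. By Step 1 and (6), this gives

$$0\le\tfrac12\|z\|^2+\mathrm Eh(z+\xi)\le D+g^Tz+\|z\|^2.$$

Taking $z=-g/2$ shows that $\|g\|^2\le4D$.

Now apply Lemma 2.4 to $\lambda h$, where $0<\lambda<1$, with $j=2k$ and $s=\lambda r$. Using $-s-\log(1-s)\le\frac{s^2}{2(1-s)}$ and $kr^2\le2D$, we obtain

$$\log\mathrm Ee^{\lambda h}\le\lambda D+\frac{\lambda^2(\|g\|^2+kr^2)}{2(1-\lambda r)}\le\lambda D+\frac{3D\lambda^2}{1-\lambda}. \tag{7}$$

*Step 4: the change of measure.* By Hölder's inequality,

$$Q(F)^{1+\lambda}\le P_\mu(F)^\lambda\,\mathrm Ee^{\lambda h}.$$

Put $q=2\log(k+2)$ and $x=\lambda/(1-\lambda)$. Lemma 2.3 and (7) give

$$\log\frac1{P_\gamma(F)}\le\log\frac1{P_\mu(F)}\le D+3Dx+\frac qx+2q.$$

At $x=\sqrt{q/(3D)}$ the right-hand side is at most $(\sqrt D+\sqrt{3q})^2$. This bound does not depend on $K$. Letting the radius of $K$ tend to infinity proves (3). $\square$

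## 3. COROLLARIES AND COMPARISON WITH ACUTE ANGLES

**Corollary 3.1 (The obtuse exponent).** *Every scheme, whatever its acute error, satisfies $\beta_k\ge\Lambda_k(\cos\theta)$. Consequently*

$$E_{\rm ob}(\theta)=\log\frac1{\sin\theta}.$$

*Proof.* Fix $r\in(\rho,1)$. Take $X,Y$ as in Theorem 2.1, and let $x=X/\|X\|$ and $y=Y/\|Y\|$. We have $x^Ty\le-\rho$ whenever

$$X^TY+\tfrac\rho2(\|X\|^2+\|Y\|^2)\le0.$$

The left-hand side is a sum of $d$ i.i.d. subexponential variables of mean $\rho-r<0$. By Chernoff's bound there is $c=c(r,\rho)>0$ such that

$$\Pr\{x^Ty>-\rho\}\le e^{-cd}. \tag{8}$$

Apply Theorem 2.1 to each realisation of a random map $f$, and average. This gives

$$\beta(f)\ge\Lambda_k(r)-e^{-cd}. \tag{9}$$

Let $d\to\infty$ and then $r\downarrow\rho$. Finally, $\Lambda_k(\cos\theta)=(\sin\theta)^{k+o(k)}$, which matches (2). $\square$

Thus, for fixed $\theta$ and $\delta\to0$, the least dimension that guarantees obtuse error $\delta$ is

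$$(1+o(1))\,\frac{\log(1/\delta)}{\log(1/\sin\theta)}.$$

By (9), the same exponent is optimal as soon as $d/k\to\infty$.

The term $\log(k+2)$ in (3) cannot be dropped. Partition the sphere into small cells, and send each cell to an independent random vertex of a centred regular simplex in $\mathbb R^k$. This map has $\beta=1/(k+1)$ for every $\theta$, whereas $\sin^k\theta\to1$ as $\theta\to\pi/2$.

We now turn to acute angles. Here the familiar device of appending a constant coordinate already improves the exponent.

**Proposition 3.2 (Shifted projection).** *Let $n=k-1\ge1$, let $R$ be an $n\times d$ standard Gaussian matrix, and let $0<t<\rho$. The map $f(x)=(Rx,\sqrt{tn})$ satisfies*

$$\alpha(f)\le\exp\Big(-\frac{2\rho tn}{1-\rho^2}\Big),\qquad \beta(f)\le\exp\Big(-\frac{n(\rho-t)^2}8\Big).$$

*Hence $E_{\rm ac}(\theta)\ge2\cot^2\theta>4E_{\rm ob}(\theta)$ for every $\theta$.*

*Proof.* For $\lambda=2\rho/(1-\rho^2)$ and $c\ge\rho$, the expression (1) is at most $1$. Markov's inequality gives the first bound. The second is the Gaussian case of [14, Theorem 2.1], which states that

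$$\Pr\{(Rx)^TRy>n(x^Ty+\epsilon)\}\le e^{-n\epsilon^2/8}$$

for unit vectors $x,y$ and $0<\epsilon<1$. Now let $t\uparrow\rho$, and use $u/(1-u)>-\log(1-u)$ with $u=\rho^2$. $\square$

No post-processing of Gaussian RP gives a larger acute exponent. This is the usual converse in hypothesis testing. Suppose $f(x)=\varphi(Rx)$, where $R$ has $k$ rows and $\varphi$ is independent of $R$. The relative entropy between the laws of $(Rx,Ry)$ at $x^Ty=-\rho$ and at $x^Ty=\rho$ is $2k\cot^2\theta$. The data processing inequality, applied to the event $f(x)^Tf(y)<0$, gives

$$(1-\beta)\log(1/\alpha)\le2k\cot^2\theta+\log2.$$

General maps can exceed this limit by an unbounded factor. The next construction packs many sign projections into each pair of coordinates. We have not optimised its constant.

**Theorem 3.3 (Packed sign projections).** *For $0<\theta\le1/64$,*

$$E_{\rm ac}(\theta)\ge\frac{\lfloor\log_8(1/\theta)\rfloor}{1024\,\theta^2}.$$

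*Proof.* Put $\ell=\lfloor\log_8(1/\theta)\rfloor\ge2$, $t=4^{1-\ell}$ and $n=\lfloor(k-1)/2\rfloor$. Fix a bijection $\omega$ from $\{\pm1\}^\ell$ to the vertices of a regular $2^\ell$-gon on the unit circle, with $\omega(-s)=-\omega(s)$. Let $R_1,\dots,R_n$ be independent $\ell\times d$ standard Gaussian matrices, and set $c_i(x)=\omega(\operatorname{sign}R_ix)$.

Call $x$ *regular* if $\|R_ix\|^2\ge\ell/16$ for at least $3n/4$ indices $i$. Define

$$f(x)=\begin{cases}\big(c_1(x),\dots,c_n(x),\sqrt{(1-t)n}\big)&\text{if $x$ is regular,}\\(0,\dots,0,1)&\text{otherwise,}\end{cases}$$

padded with a zero if $k$ is even. If either vector is irregular, the dot product of the images is positive. If both are regular, then

$$f(x)^Tf(y)=\sum_{i=1}^nZ_i-tn,\qquad Z_i=1+c_i(x)^Tc_i(y)\in[0,2].$$

We have $Z_i=0$ exactly when all $\ell$ signs in block $i$ are opposite. Otherwise $Z_i\ge2\sin^2(\pi/2^\ell)\ge2t$.

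Suppose first that $x^Ty\le-\rho$. Each pair of signs agrees with probability at most $\theta/\pi$ [10]. Since $\ell4^\ell\theta\le8^\ell\theta\le1$, we get $\mathrm EZ_i\le2\ell\theta/\pi\le t/2$. Also,

$$\Pr\{\chi^2_\ell<\ell/16\}\le(e/16)^{\ell/2}<1/4.$$

By Hoeffding's inequality, with probability tending to one both vectors are regular and $\sum Z_i<tn$. The convergence is uniform in $x,y,d$, so $\beta_k\to0$.

Suppose next that $x^Ty\ge\rho$ and $f(x)^Tf(y)\le0$. Then $x$ is regular, and at least $n/2$ of the $Z_i$ vanish. So at least $n/4$ blocks satisfy

$$\|R_i(x-y)\|^2\ge\|R_ix\|^2\ge\ell/16.$$

On the other hand, $\sum_i\|R_i(x-y)\|^2$ is distributed as $\|x-y\|^2\chi^2_{n\ell}$, and $\|x-y\|\le\theta$. Therefore

$$\alpha_k\le\Pr\Big\{\chi^2_{n\ell}\ge\frac{n\ell}{64\theta^2}\Big\}\le2^{n\ell/2}e^{-n\ell/(256\theta^2)}\le e^{-n\ell/(512\theta^2)}.$$

Since $n/k\to1/2$, the claim follows. $\square$

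The asymmetry comes from applying one map to both vectors and using a positive definite dot product. A constant coordinate can then add to every dot product, but it cannot subtract. With two different maps, $(Rx,\sqrt{tn})$ and $(Ry,-\sqrt{tn})$ would favour obtuse angles equally well. Theorem 2.1 shows that no single map can imitate this negative shift. Positivity enters its proof through the inequality $p^Tp\ge0$ in Lemma 2.3.

## 4. NUMERICAL ILLUSTRATION

The table evaluates the exponents at three of the cosines used in the experiments of [14]. The entries are computed from the formulas above.

| $\cos\theta$ | Guarantee of [14], $\cos^2\theta/8$ | $E_{\rm ob}$, exact | Lower bound on $E_{\rm ac}$ | Lower bound on $E_{\rm ac}/E_{\rm ob}$ |
|---|---|---|---|---|
| 0.827 | 0.0855 | 0.576 | 4.33 | 7.5 |
| 0.527 | 0.0347 | 0.163 | 0.769 | 4.7 |
| 0.062 | 0.00048 | 0.00193 | 0.00772 | 4.0 |

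As the target error tends to zero, protecting obtuse angles takes more dimensions than protecting acute ones by at least the factor in the last column.

## 5. AN APPLICATION TO LEARNED EMBEDDINGS

The maps considered so far do not see the data. One might expect an embedding trained on a given list of dissimilar pairs to keep many more of them obtuse. In the worst case, training does not improve the exponent.

An *instance* is a finitely supported probability distribution on pairs of unit vectors with $x^Ty\le-\cos\theta$, in any dimension. Its *$k$-dimensional loss* is the minimum of $\Pr\{f(x)^Tf(y)\ge0\}$ over all placements $f$ of its points in $\mathbb R^k$. Let $\mathcal L_k(\theta)$ be the supremum of this loss over all instances.

**Theorem 5.1.** *For all $k$ and $\theta$,*

$$\Lambda_k(\cos\theta)\le\mathcal L_k(\theta)\le\sin^k\theta.$$

*In particular, $\mathcal L_k(\theta)=(\sin\theta)^{k+o(k)}$.*

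*Proof.* The upper bound follows by averaging (2) over the instance.

For the lower bound, fix $\rho<\rho'<r<1$. Draw $x,y$ as in the proof of Corollary 3.1, conditioned on $x^Ty\le-\rho'$. Partition the sphere into finitely many measurable cells of diameter at most $(\rho'-\rho)/2$, and replace $x,y$ by fixed representatives of their cells. The dot product changes by at most $\rho'-\rho$, so this defines an instance.

Any placement of the representatives extends to a measurable map that is constant on cells. By Theorem 2.1 and (8), its loss is at least $\Lambda_k(r)-e^{-c(r,\rho')d}$. Let $d\to\infty$, and then let $r$ and $\rho'$ decrease to $\rho$. $\square$

For example, a graph is vector 3-colourable [15] if its vertices can be given unit vectors with dot product at most $-1/2$ on every edge. Over all weighted graphs of this kind, the largest fraction of edge weight that cannot be kept obtuse in $\mathbb R^k$ is $(3/4)^{k/2+o(k)}$.

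## 6. CONCLUSIONS

The symmetry between acute and obtuse angles holds for linear projections but fails for dimensionality reduction in general. For obtuse angles, Gaussian RP already has the optimal exponent, even against nonlinear maps that see the data and ignore acute angles. For acute angles, the exponent can be more than quadrupled at every $\theta$.

Two questions remain open. We have only lower bounds on $E_{\rm ac}(\theta)$, and it would be interesting to know whether $E_{\rm ac}/E_{\rm ob}$ tends to $4$ as $\theta\to\pi/2$. We have also not determined the optimal obtuse exponent when $d$ is a fixed multiple of $k$. There, projection onto a uniformly random subspace is the natural candidate.
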